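# Cardinality constrained and multicriteria multicuts in digraphs of bounded treewidth without large stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bentz, Costa, Derhy and Roupin showed that a cardinality constraint leaves the minimum multicut problem polynomial in directed paths and circuits, but makes it strongly $\mathcal{NP}$-hard in directed stars. We ask whether directed stars are the only obstruction, and prove that they are when the treewidth is bounded. Consider a class of digraphs of bounded treewidth that is closed under directed minors. If it misses one directed star, then the cardinality constrained problem is polynomial in this class, and the multicut problem with a fixed number of criteria is pseudo-polynomial. The number of source-sink pairs and the cardinality bound are unrestricted. We also show that the cardinality constrained problem is W[1]-hard in directed trees when the parameter is the order of the largest star. In contrast, in trees with $\ell$ leaves, directed or not, we solve it in time $\ell^{O(\ell)}$ times a polynomial.

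*Key words:* Multicut, Cardinality Constraint, Multicriteria Optimization, Directed Minors, Treewidth, Parameterized Complexity

## 1 Introduction

In [2], Bentz et al. examine which polynomial cases of the minimum multicut problem survive the addition of side constraints. With a bound on the number of deleted arcs, directed paths and circuits remain easy. Directed stars become strongly $\mathcal{NP}$-hard, although the unconstrained problem is polynomial in all directed trees [8].

Let us recall the problems. We are given a digraph $G=(V,E)$ and pairs $(s_1,t_1),\dots,(s_k,t_k)$ with $s_i\ne t_i$. A *multicut* is a set $C\subseteq E$ that meets every directed path from $s_i$ to $t_i$, for every $i$. Undirected graphs are treated likewise. MinMultiCutCard asks for a lightest multicut among those with at most $p$ arcs. In $R$-CriMultiCut, there are nonnegative integer weights $w_1,\dots,w_R$ and bounds $B_1,\dots,B_R$, and we look for a multicut with $w_j(C)\le B_j$ for all $j$. We write $N$ for the size of the instance, with numbers in binary, and we set
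$$\hat B=\prod_{j=2}^{R}(B_j+1).$$
MinMultiCutCard corresponds to $R=2$, $w_2\equiv1$ and $B_2=p\le |E|$, so $\hat B$ is then polynomial.

Recent algorithms take $p$ as a parameter. MinMultiCutCard is then fixed-parameter tractable in digraphs with one pair [13] and, with randomization, in undirected graphs [14]. It is W[1]-hard in digraphs with two pairs [12]. When $p$ is unrestricted, bounded treewidth is not enough, since stars are trees. Known exact algorithms for bounded treewidth also restrict the pairs: they bound their number [1], or the treewidth of the graph completed by the pairs [11], or they treat several criteria for a single pair [15]. Galby et al. [10] allow arbitrary pairs in trees with $\ell$ leaves. They obtain time $2^{O(\ell^2\log\ell)}N^{O(1)}$, with one criterion and no cardinality constraint.

This leads to the following question: if the pairs and the cardinality bound are arbitrary, is the directed star of [2] the only source of hardness in digraphs of bounded treewidth? Our answer takes three sections.

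Section 2 shows that it is. We define the order $\sigma(G)$ of the largest star of a digraph. For fixed $R$, we solve $R$-CriMultiCut in time polynomial in $N$ and $\hat B$ when $\sigma(G)$ and the treewidth are bounded. This gives a dichotomy for all classes of bounded treewidth that are closed under directed minors. The easy side includes rooted trees, which were left open in [2]. That particular case can also be derived from the algorithm of Broin and Lowe for totally balanced covering problems [6].

Section 3 shows that MinMultiCutCard is W[1]-hard with parameter $\sigma(G)$, even in directed trees with unary weights.

Section 4 solves MinMultiCutCard in time $2^{O(\ell\log\ell)}N^{O(1)}$ in trees with $\ell$ leaves, and $R$-CriMultiCut with an extra factor $\hat B^2$. This extends the algorithm of [10] to side constraints and improves its running time.

## 2 Digraphs of bounded treewidth without large stars

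In this section paths are directed, and treewidth is that of the underlying undirected graph.

**Definition 1** *A* star of order $q$ centred at $v$ *consists of two disjoint sets $X,Y\subseteq V\setminus\{v\}$ of $q$ vertices each, a path from each vertex of $X$ to $v$, and a path from $v$ to each vertex of $Y$. No path may have an inner vertex in $X\cup Y$, but the paths may share vertices and arcs. The largest order of a star of $G$ is denoted by $\sigma(G)$.*

Directed paths, circuits and rooted trees satisfy $\sigma(G)\le1$. We fix integers $\sigma,\tau\ge1$ and assume that $\sigma(G)\le\sigma$, that $G$ has treewidth at most $\tau$, and that $|E|\ge2$.

We work with the arcs that are kept. A set $F\subseteq E$ is *feasible* if $E\setminus F$ is a multicut. Let $\mathrm{In}_v(F)$ be the set of vertices that reach $v$ in $(V,F)$, and $\mathrm{Out}_v(F)$ the set of vertices that $v$ reaches. Both contain $v$.

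To check that no pair is connected through $v$, it is enough to guess one of these two sets. However, both may take exponentially many values even without a large star. Consider two paths $v,a_1,\dots,a_r$ and $b_r,\dots,b_1,v$, together with the arcs $(a_i,b_i)$. Each of the two sets takes at least $2^r$ values. Yet a star centred at $v$ has at most one $b_j$ in $X$ and at most one $a_i$ in $Y$. It cannot have both $a_i\in X$ and $b_j\in Y$, since this would force $j>i$ and $i>j$. So its order is at most 1.

We shall prove that, for every $F$, at least one of the two sets belongs to a short list. Which one depends on $F$.

### 2.1 The vertices connected to a given vertex

We use a rooted tree $\mathcal T$ whose inner nodes have two children and whose leaves are the arcs of $G$. For a node $z$, let $E_z$ be the set of arcs below $z$. Let $\partial_z$ be the set of vertices incident both to $E_z$ and to $E\setminus E_z$. We can require
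$$|\partial_z|\le\omega:=3\tau+3\ \text{ for all } z,\qquad h:=\text{height}(\mathcal T)=O(\log N).$$
Indeed, a rooted binary tree decomposition of width at most $3\tau+2$ and logarithmic depth can be computed in polynomial time [3,5]. Assign each arc to a bag containing its ends, and hang the arcs of each bag below it in a balanced binary tree. Then split the nodes with three children, delete the subtrees without arcs, and suppress the nodes with one child. Each $\partial_z$ is contained in a bag.

In this subsection we fix a vertex $v$ and omit it from $\mathrm{In}$ and $\mathrm{Out}$. Let $I_z$ be the set of vertices incident to $E_z$ that are not in $\partial_z\cup\{v\}$. All arcs incident to $I_z$ lie in $E_z$, so incomparable nodes have disjoint sets $I_z$.

The *type* of a subset of $E_z$ is the reachability relation that it defines on $\partial_z\cup\{v\}$. There are at most $K:=2^{(\omega+1)^2}$ types at each node. A *variant* of $F$ at $z$ is a subset of $E_z$ with the same type as $F\cap E_z$, possibly $F\cap E_z$ itself.

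**Proposition 2** *Replacing $F\cap E_z$ by a variant does not change reachability between vertices outside $I_z$. Consequently, suppose that variants are substituted at pairwise incomparable nodes $z_1,\dots,z_r$. If $u\in I_{z_j}$, its membership in $\mathrm{In}$ and in $\mathrm{Out}$ depends only on the variant chosen at $z_j$. If $u$ lies in no $I_{z_j}$, its memberships do not change.*

**PROOF.** Take a path whose ends are outside $I_z$. Each of its maximal subpaths in $E_z$ has both ends in $\partial_z\cup\{v\}$, so it can be replaced by a path of any subset of $E_z$ of the same type. This proves the first statement. For the others, perform the substitutions one at a time, starting with $z_j$ if $u\in I_{z_j}$, and recall that $v$ lies in no $I_z$. □

Call $z$ *in-free* for $F$ if substituting some variant at $z$ changes $\mathrm{In}(F)$. Define *out-free* in the same way. The next argument is in the spirit of the alternative between polynomial and exponential ambiguity of automata [16]: either there are few free choices, or many can be made independently.

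**Proposition 3** *Let $d=6\sigma+4$. No set $F\subseteq E$ has both $d$ pairwise incomparable in-free nodes and $d$ pairwise incomparable out-free nodes.*

**PROOF.** Suppose that $F$ has both, and let $r=d/2=3\sigma+2$. Order the leaves of $\mathcal T$ from left to right, so that each node is an interval of leaves. We have disjoint in-free intervals $z_1<\dots<z_{2r}$ and disjoint out-free intervals $z'_1<\dots<z'_{2r}$. If $z_r$ ends no later than $z'_r$, select $z_1,\dots,z_r,z'_{r+1},\dots,z'_{2r}$. Otherwise select $z'_1,\dots,z'_r,z_{r+1},\dots,z_{2r}$. The $2r$ selected nodes are pairwise incomparable.

For each selected $z_j$, choose an *entry*: a vertex of $I_{z_j}$ that is in $\mathrm{In}$ for one variant and outside $\mathrm{In}$ for another. For each selected $z'_j$, choose an *exit*: a vertex of $I_{z'_j}$ with the same property for $\mathrm{Out}$. These $2r$ vertices are distinct and differ from $v$. By Proposition 2, we can control them independently through the variants at their nodes.

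Call an entry *circular* if it is in $\mathrm{Out}$ for every variant, and an exit *circular* if it is in $\mathrm{In}$ for every variant. A circular vertex is in $\mathrm{In}\cap\mathrm{Out}$ for one variant and outside it for another.

Suppose that there is a set $Z$ of $2\sigma+2$ circular vertices. For each $u\in Z$, choose the variants so that $Z\cap\mathrm{In}\cap\mathrm{Out}=\{u\}$. The set $\mathrm{In}\cap\mathrm{Out}$ is the strong component of $v$, so $G$ has paths from $u$ to $v$ and from $v$ to $u$ that avoid $Z\setminus\{u\}$. Splitting $Z$ into two halves gives a star of order $\sigma+1$, which is impossible.

Hence at most $2\sigma+1$ vertices are circular. So there are a set $X$ of $\sigma+1$ non-circular entries and a set $Y$ of $\sigma+1$ non-circular exits. Every vertex of $X\cup Y$ has a variant that excludes it from $\mathrm{In}$, and a variant that excludes it from $\mathrm{Out}$.

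For $u\in X$, choose the variants so that $\mathrm{In}\cap(X\cup Y)=\{u\}$. This gives a path from $u$ to $v$ with no inner vertex in $X\cup Y$. For $u\in Y$, choose them so that $\mathrm{Out}\cap(X\cup Y)=\{u\}$, which gives such a path from $v$ to $u$. We obtain again a star of order $\sigma+1$, a contradiction. □

**Proposition 4** *In time $N^{O(\sigma\tau^2)}$, one can list a family $\mathcal F_v$ of arc sets such that, for every $F\subseteq E$, some $F'\in\mathcal F_v$ satisfies $\mathrm{In}(F')=\mathrm{In}(F)$ or $\mathrm{Out}(F')=\mathrm{Out}(F)$.*

**PROOF.** We first choose *representatives*, from the leaves upwards. At a leaf $z$, both subsets of $E_z$ are representatives. At an inner node $z$, form the unions of one representative of each child, and keep one union of each type obtained. Every type that occurs at $z$ is obtained. Indeed, for a child $z'$ of $z$, the set $I_{z'}$ is disjoint from $\partial_z\cup\{v\}$, so by Proposition 2 a substitution at $z'$ preserves the type at $z$.

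A *frontier* is a set of nodes whose sets $E_z$ partition $E$. For each frontier with at most $dh$ nodes and each choice of one representative at each of its nodes, put the union of these representatives in $\mathcal F_v$. Such a frontier is described by at most $2dh$ bits, through a preorder traversal of its nodes and their ancestors. Thus
$$|\mathcal F_v|\le(4K)^{dh}=N^{O(\sigma\tau^2)},$$
and the family can be listed within the stated time.

Let $F\subseteq E$. By Proposition 3 and symmetry, we may assume that $F$ does not have $d$ pairwise incomparable in-free nodes. Let $\mathcal U$ be the set of inner nodes that are in-free or have an in-free descendant. There are at most $d-1$ lowest in-free nodes, so $|\mathcal U|\le(d-1)h$. The highest nodes outside $\mathcal U$ form a frontier with $|\mathcal U|+1\le dh$ nodes. Each of them is a leaf or is not in-free.

At each inner node of this frontier, replace the part of $F$ by the representative of its type. The resulting set $F'$ belongs to $\mathcal F_v$. No single one of these substitutions changes $\mathrm{In}(F)$, so Proposition 2 gives $\mathrm{In}(F')=\mathrm{In}(F)$. □

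### 2.2 A dynamic programming algorithm

A set $L\subseteq\{1,\dots,k\}$ *certifies* $F$ at $v$ if, for all $i$,
$$s_i\in\mathrm{In}_v(F)\Rightarrow i\in L\qquad\text{and}\qquad t_i\in\mathrm{Out}_v(F)\Rightarrow i\notin L.$$
It then certifies every subset of $F$ at $v$. Let $\mathcal L_v$ consist of the sets $\{i:s_i\in\mathrm{In}_v(F')\}$ and $\{i:t_i\notin\mathrm{Out}_v(F')\}$, for $F'\in\mathcal F_v$.

If $F$ is feasible, both $\{i:s_i\in\mathrm{In}_v(F)\}$ and $\{i:t_i\notin\mathrm{Out}_v(F)\}$ certify $F$ at $v$. By Proposition 4, one of them belongs to $\mathcal L_v$. We use these lists to keep a small representative set of partial solutions at each node, a principle used for connectivity problems in [4].

**Theorem 5** *For fixed $R$ and $\sigma,\tau\ge1$, $R$-CriMultiCut can be solved in time $N^{O(\sigma\tau^3)}\hat B^2$ in digraphs $G$ of treewidth at most $\tau$ with $\sigma(G)\le\sigma$. MinMultiCutCard can be solved in time $N^{O(\sigma\tau^3)}$ in these digraphs.*

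**PROOF.** A *key* at a node $z$ consists of:

- two reflexive and transitive relations $\rho$ and $\pi$ on $\partial_z$;
- a set $L_v\in\mathcal L_v$ for each $v\in\partial_z$;
- integers $\beta_j\in\{0,\dots,B_j\}$ for $2\le j\le R$.

For $u\in\partial_z$, let $L'_u=\bigcap_{v:(u,v)\in\pi}L_v$. By transitivity,
$$(u,u')\in\pi\ \Rightarrow\ L'_u\subseteq L'_{u'}.\tag{1}$$
A set $F\subseteq E_z$ *fits* the key if it is feasible, its reachability relation on $\partial_z$ is $\rho$, each $L'_u$ certifies it at $u$, and $w_j(E_z\setminus F)=\beta_j$ for all $j\ge2$.

We build a list $\Lambda_z$ for each node, from the leaves upwards. The *candidates* at a leaf are the two subsets of $E_z$. At an inner node, they are the unions of one member of the list of each child. For each key fitted by some candidate, we put in $\Lambda_z$ one such candidate $F$ minimizing $w_1(E_z\setminus F)$.

Call $F^*\subseteq E$ a *solution* if it is feasible and $E\setminus F^*$ respects the $R$ bounds. We claim that, for every solution $F^*$ and every node $z$, there is $F\in\Lambda_z$ such that $(F^*\setminus E_z)\cup F$ is a solution.

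We argue by induction. After applying the claim to the two children of $z$ in turn, if it has any, we may assume that $F^*\cap E_z$ is a candidate. Take $\rho$ and the $\beta_j$ from $F^*\cap E_z$. Let $\pi$ be the reachability relation of the whole of $F^*$ on $\partial_z$. For each $v\in\partial_z$, choose $L_v\in\mathcal L_v$ certifying $F^*$ at $v$.

Then $L'_u$ certifies $F^*$ at $u$. Indeed, if $s_i$ reaches $u$, it reaches every $v$ with $(u,v)\in\pi$, so $i\in L'_u$. If $u$ reaches $t_i$, then $i\notin L_u\supseteq L'_u$. Hence $F^*\cap E_z$ fits this key. Let $F\in\Lambda_z$ be the candidate kept for it, and let $F'=(F^*\setminus E_z)\cup F$. The set $E\setminus F'$ respects the $R$ bounds.

Suppose that $F'$ contains a path from $s_i$ to $t_i$. Both $F$ and $F^*\setminus E_z$ are feasible, so the path uses arcs of both and meets $\partial_z$. Let $u$ and $u'$ be its first and last vertices in $\partial_z$.

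The part from $s_i$ to $u$ lies entirely in $F$ or entirely in $F^*\setminus E_z$. Since $L'_u$ certifies both sets at $u$, we get $i\in L'_u$. In the same way, $i\notin L'_{u'}$. Moreover, $F$ and $F^*\cap E_z$ define the same relation $\rho$, so $u$ reaches $u'$ in $F^*$. Thus $(u,u')\in\pi$, which contradicts (1). The claim follows.

At the root, the list therefore contains a solution if one exists. The lists do not depend on $B_1$, so we can also minimize $w_1$ under the other bounds.

Apart from the $\beta_j$, the number of keys at a node is at most
$$\kappa=2^{2\omega^2}\bigl(2(4K)^{dh}\bigr)^{\omega}=N^{O(\sigma\tau^3)}.$$
There are at most $(\kappa\hat B)^2$ candidates. Each of them determines its $\beta_j$ and is tested against at most $\kappa$ keys. This gives the running time. □

### 2.3 Classes closed under directed minors

A *directed minor* of $G$ is obtained by a sequence of the following operations, loops being discarded:

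- deleting a vertex or an arc;
- contracting a circuit (a directed cycle) into a vertex;
- contracting an arc that is the only one leaving its tail or the only one entering its head.

Let $S_q$ be the directed star with $q$ arcs entering its centre and $q$ arcs leaving it. Every directed star is a subgraph of some $S_q$.

**Proposition 6** *If $\sigma(G)\ge q$, then $S_q$ is a directed minor of $G$.*

**PROOF.** Keep only the paths of a star of order $q$, with centre $v$ and sets $X,Y$. Now no arc enters a vertex of $X$ and no arc leaves a vertex of $Y$, so these vertices lie on no circuit. Contract circuits through $v$ until none remains. Then $v$ is the only vertex that both reaches $v$ and is reached from $v$.

Keep only a tree directed towards $v$ with leaf set $X$ and a tree directed away from $v$ with leaf set $Y$. They share only $v$. Each arc of the first tree is the only one leaving its tail, and each arc of the second is the only one entering its head. Contracting the arcs not incident to $X\cup Y$ gives $S_q$. □

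We can now answer the question of the introduction.

**Theorem 7** *Let $\mathcal C$ be a class of digraphs of bounded treewidth that is closed under directed minors, and let $R\ge2$ be fixed.*

1. *If some directed star is not in $\mathcal C$, then MinMultiCutCard is polynomial and $R$-CriMultiCut is pseudo-polynomial in $\mathcal C$.*
2. *Otherwise, both problems are strongly $\mathcal{NP}$-hard in $\mathcal C$.*

**PROOF.** In the first case, some $S_q$ is not in $\mathcal C$. By Proposition 6, $\sigma(G)<q$ for all $G\in\mathcal C$, and Theorem 5 applies. The second case follows from the strong $\mathcal{NP}$-hardness of MinMultiCutCard in directed stars [2, Theorem 7]. □

**Remark** *Unless $\mathcal P=\mathcal{NP}$, the other restrictions in Theorem 5 are needed too.*

In paths, 2-CriMultiCut is $\mathcal{NP}$-complete, and $R$-CriMultiCut is strongly $\mathcal{NP}$-complete for unbounded $R$ [2, Theorems 11 and 12]. So $R$ must be fixed, and the time cannot be polynomial in $N$ alone.

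For the treewidth, the proof of [2, Theorem 7] shows that the following problem is strongly $\mathcal{NP}$-complete: does a vertex-weighted bipartite graph $(V_1,V_2,E_H)$ have a vertex cover of weight at most $\alpha$ and cardinality at most $p$? Create an arc $(s_a,a)$ for each $a\in V_1$ and an arc $(b,t_b)$ for each $b\in V_2$, carrying the weights of $a$ and $b$. For each edge $ab$, create an arc $(a,b)$ of weight $\alpha+1$ and the pair $(s_a,t_b)$. The multicuts of weight at most $\alpha$ correspond exactly to the vertex covers of weight at most $\alpha$. Every vertex is reached from at most one other vertex or reaches at most one other vertex, so $\sigma(G)\le1$.

## 3 W[1]-hardness of MinMultiCutCard in directed trees

In directed trees, Theorem 5 gives time $N^{O(\sigma)}$. We show that no algorithm runs in time $f(\sigma)N^{O(1)}$, with $f$ computable, unless FPT = W[1].

Let $G$ be a directed tree with $q$ vertices without predecessors. The vertices that reach a given vertex $v$ are covered by at most $q$ paths ending at $v$. Since paths in a tree are unique, each of them contains at most one vertex of the set $X$ of a star centred at $v$. Hence $\sigma(G)\le q$.

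**Theorem 8** *In directed trees with unary weights, MinMultiCutCard is W[1]-hard when the parameter is the number of vertices without predecessors, and hence when it is $\sigma(G)$.*

**PROOF.** We reduce from Multicoloured Clique, which is W[1]-hard with parameter $q$ [9]. We are given a graph $H$ whose vertices $(i,a)$, for $1\le i\le q$ and $1\le a\le r$, form $q\ge2$ classes indexed by $i$. Its $M$ edges join distinct classes. We must decide whether some clique meets every class.

Number the $Q=\binom q2$ pairs of classes from $0$ to $Q-1$, and let $c(g)$ be the number of the pair joined by the edge $g$. Set
$$\mu_g=Q2^Q+2^{c(g)},\qquad \mu=Q^22^Q+2^Q-1,\qquad D=2rM+1.$$

We first show that a set $S$ of edges satisfies $\sum_{g\in S}\mu_g=\mu$ if and only if it has exactly one edge for each pair of classes. The "if" part is immediate. Conversely, the sum exceeds $\mu$ if $|S|>Q$, and it is at most $(Q-1)(Q2^Q+2^{Q-1})<\mu$ if $|S|<Q$. So $|S|=Q$ and $\sum_{g\in S}2^{c(g)}=2^Q-1$. A sum of $Q$ powers of two with a repetition has fewer than $Q$ ones in binary. Hence the numbers $c(g)$, $g\in S$, are distinct.

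We build a directed tree around a vertex $O$.

- For each class $i$, add a path $u_{i,r},\dots,u_{i,1},O$. The arc leaving $u_{i,a}$ has weight $1+(q-1)(r-a)$. Add the pair $(u_{i,r},O)$.
- For each edge $g=\{(i,a),(j,b)\}$, set $\gamma_g=(r-a)+(r-b)$. Add an arc $(O,y_g)$ of weight $\mu_g+1+D\mu_g+\gamma_g$, and $\mu_g+1$ arcs of weight 1 from $y_g$ to new leaves. Add a pair from $O$ to each of these leaves, and the pairs $(u_{i,a},y_g)$ and $(u_{j,b},y_g)$.

Exactly $q$ vertices have no predecessor. The size of the tree and its weights are at most $2^{O(q^2)}$ times a polynomial in the size of $H$. Let $W=q+\sum_g w(O,y_g)$. We ask for a multicut $C$ with
$$|C|\le q+M+\mu\qquad\text{and}\qquad w(C)\le W-D\mu.$$

It suffices to consider inclusion-minimal multicuts. Such a multicut contains exactly one arc of the $i$-th path, say the arc leaving $u_{i,x_i}$. For each $g$, it contains either $(O,y_g)$ and no arc leaving $y_g$, or all the arcs leaving $y_g$ and not $(O,y_g)$. Let $S$ be the set of edges $g$ of the second kind. A set $C$ of this form is a multicut if and only if
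$$x_i\le a\ \text{ and }\ x_j\le b\qquad\text{for every }\{(i,a),(j,b)\}\in S.\tag{2}$$
Its cardinality and weight are
$$|C|=q+M+\sum_{g\in S}\mu_g,\qquad w(C)=W+(q-1)\sum_{i=1}^q(r-x_i)-\sum_{g\in S}(D\mu_g+\gamma_g).$$

If the vertices $(i,x_i)$ form a clique and $S$ is its edge set, then (2) holds and both bounds are met with equality.

Conversely, suppose that (2) and both bounds hold. The cardinality bound gives $\sum_{g\in S}\mu_g\le\mu$. If this inequality were strict, we would have $w(C)\ge W-D(\mu-1)-2rM>W-D\mu$. So $S$ has exactly one edge for each pair of classes. Each class then meets $q-1$ edges of $S$, and
$$0\ \ge\ w(C)-(W-D\mu)=\sum_{\{(i,a),(j,b)\}\in S}\bigl((a-x_i)+(b-x_j)\bigr).$$
By (2), all these differences are zero. Thus the vertices $(i,x_i)$ form a clique. □

## 4 Trees with few leaves

The trees of Theorem 8 have few vertices without predecessors but many without successors. We now show that a bound on the total number of leaves gives a fixed-parameter algorithm. It is enough to treat undirected trees. In a directed tree, we discard the pairs for which $s_i$ does not reach $t_i$ and then forget the orientation.

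A *table* is a function from $\prod_{j=2}^R\{0,\dots,B_j\}$ to $\mathbb N\cup\{\infty\}$. The table of a family of edge sets gives, for each $(\beta_2,\dots,\beta_R)$, the least $w_1(C)$ over its members $C$ with $w_j(C)=\beta_j$ for all $j\ge2$. Let $\oplus$ be the pointwise minimum, and let
$$(f\otimes g)(\beta)=\min_{\beta'+\beta''=\beta}\bigl(f(\beta')+g(\beta'')\bigr).$$
Both operations are associative and commutative, $\otimes$ distributes over $\oplus$, and $f\oplus f=f$. For fixed $R$, each takes $O(\hat B^2)$ arithmetic operations.

A *literal* on an integer variable $x$ is a condition $x\ge a$ or $x\le a$, which may be always true or always false on the domain. A *clause* is a disjunction of two literals, possibly on the same variable.

The next proposition eliminates variables one at a time, as Chan does for integrals defined by monotone step functions [7]. His method subtracts antiderivatives, which is impossible with $\oplus$. We use instead the dyadic splitting familiar from range minimum queries.

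**Proposition 9** *Let $x_1,\dots,x_\lambda$ range over $\{0,\dots,2^h-1\}$, with $h\ge1$. Given a set of distinct clauses and tables $g_i(a)$, the table*
$$\bigoplus_{x\text{ satisfying the clauses}}g_1(x_1)\otimes\dots\otimes g_\lambda(x_\lambda)$$
*can be computed with $\lambda^{O(\lambda)}2^{O(h)}$ table operations and elementary steps.*

**PROOF.** Call an integer function *monotone* if it is nondecreasing or nonincreasing. If $\varphi$ and $\psi$ are monotone, the condition $\varphi(x_i)\le\psi(x_j)$ is a conjunction of clauses, even when $i=j$. Indeed, it says that for every integer $c$ we have $\varphi(x_i)\le c$ or $\psi(x_j)\ge c+1$, and both alternatives are literals.

For $\lambda=1$ we try all values. Let $\lambda\ge2$. Remove the clauses that involve only $x_\lambda$, and set $g_\lambda(a)\equiv\infty$ for the values $a$ that violate one of them or lie outside the domain.

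Group the other clauses containing $x_\lambda$ according to their second variable $x_i$ and the directions of their two literals. Together with $0\le x_\lambda\le 2^h-1$, each group, even an empty one, amounts to a bound $x_\lambda\ge\varphi(x_i)$ with $\varphi\ge0$, or to a bound $x_\lambda\le\psi(x_i)$ with $\psi\le2^h-1$. These functions are monotone. There are $2(\lambda-1)$ bounds of each kind. When the other variables are fixed, $x_\lambda$ ranges over $[\alpha,\alpha']$, where $\alpha$ is the largest lower bound and $\alpha'$ is the smallest upper bound.

For $0\le\theta<h$, a *$\theta$-block* is an interval $[c2^\theta,(c+1)2^\theta-1]$ with $c$ an integer. For each $\theta$, we define the following intervals $J(x_i)$:

- for each lower bound $\varphi(x_i)$, the interval from $\varphi(x_i)$ to the end of its $\theta$-block;
- for each upper bound $\psi(x_i)$, the interval from the start of its $\theta$-block to $\psi(x_i)$.

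This gives $4(\lambda-1)h$ nonempty intervals. Both ends of each are monotone functions of one variable.

For every assignment of $x_1,\dots,x_{\lambda-1}$, the interval $[\alpha,\alpha']$ is the union of those $J(x_i)$ that it contains. This is trivial if $\alpha>\alpha'$, and $\theta=0$ settles the case $\alpha=\alpha'$. If $\alpha<\alpha'$, let $\theta$ be the highest binary position in which they differ. Then $\alpha$ and $\alpha'$ lie in consecutive $\theta$-blocks, so two of our intervals have union $[\alpha,\alpha']$.

For each $J$, we create an instance on $x_1,\dots,x_{\lambda-1}$ as follows. Keep the clauses not containing $x_\lambda$. Add the conditions that every lower bound is at most the left end of $J(x_i)$, and that its right end is at most every upper bound. By the first paragraph, these conditions are conjunctions of clauses. Finally, replace $g_i(x_i)$ by
$$g_i(x_i)\otimes\bigoplus_{a\in J(x_i)}g_\lambda(a).$$
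Since $\oplus$ is idempotent, overlaps between intervals do not matter. The required table is therefore the $\oplus$ of the answers to these instances.

The recursion creates at most $\lambda\,(4h)^\lambda\lambda!$ instances, and $h^\lambda\le\lambda!\,e^h$. Each instance has $O(\lambda^24^h)$ inequivalent clauses and is built with a number of operations polynomial in $\lambda$ and $2^h$. □

**Theorem 10** *For fixed $R$, $R$-CriMultiCut can be solved in time $\ell^{O(\ell)}N^{O(1)}\hat B^2$ in trees with $\ell$ leaves, directed or not. MinMultiCutCard can be solved in time $\ell^{O(\ell)}N^{O(1)}$ in these trees.*

**PROOF.** Root the tree, and let $G_u$ be the subtree formed by a vertex $u$ and its descendants. Let $\Phi(u)$ be the table of the multicuts of $G_u$ for the pairs with both ends in $G_u$. Let $\mathbf 1$ be the table of $\{\emptyset\}$. If $u$ is not the root and $e$ joins it to its parent, let $\Psi(u)$ be the $\otimes$-product of $\Phi(u)$ and the table of $\{\{e\}\}$.

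If $u$ has no child, then $\Phi(u)=\mathbf 1$. Otherwise, a multicut of $G_u$ is described by the component $U$ of $u$, which must contain no pair, and by an arbitrary multicut of each subtree hanging below $U$. Hence
$$\Phi(u)=\bigoplus_U\ \bigotimes_{u'\notin U,\ \mathrm{parent}(u')\in U}\Psi(u'),\tag{3}$$
where $U$ ranges over the connected vertex sets of $G_u$ that contain $u$ and contain no pair.

Partition the edges of $G_u$ into $\lambda\le\ell$ descending paths, each ending at a leaf. Let $v_{i,1},\dots,v_{i,n_i}$ be the vertices of the $i$-th path, from top to bottom. The set $U$ contains an initial segment of this path, say of $x_i\in\{0,\dots,n_i\}$ vertices. The sets $U$ in (3) correspond exactly to the vectors $x$ such that:

- $x_i\ge1$ whenever $v_{i,1}=u$;
- $x_i\ge a\Leftrightarrow x_j\ge b$ whenever $v_{i,a}=v_{j,b}$;
- $x_i\le a-1$ or $x_j\le b-1$ whenever $(v_{i,a},v_{j,b})$ is a source-sink pair.

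These conditions and the bounds $x_i\le n_i$ are conjunctions of clauses. Set $g_i(a)=\Psi(v_{i,a+1})$ for $1\le a<n_i$, and $g_i(a)=\mathbf 1$ otherwise. The term of $U$ in (3) is then $g_1(x_1)\otimes\dots\otimes g_\lambda(x_\lambda)$.

Choose $h$ with $|V|<2^h\le2|V|$. By Proposition 9, we obtain $\Phi(u)$ from the tables of the descendants of $u$ with $\ell^{O(\ell)}N^{O(1)}$ table operations. The table of the root gives the least $w_1(C)$ under the other bounds, and a multicut is recovered by tracing the computation back. □

## 5 Conclusion

Among classes of digraphs of bounded treewidth that are closed under directed minors, the hard case found in [2] is the only one for MinMultiCutCard. Excluding any directed star makes this problem polynomial, and makes $R$-CriMultiCut pseudo-polynomial for fixed $R$. In directed trees, MinMultiCutCard is W[1]-hard with respect to the order of the largest star, but fixed-parameter tractable with respect to the number of leaves.

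Our dichotomy does not cover classes of unbounded treewidth, where the remark of Section 2.3 gives hard instances without large stars. We have also not tried to optimize the exponent $O(\sigma\tau^3)$. Theorem 8 explains the presence of $\sigma$, but we do not know whether the exponent must depend on $\tau$.
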